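\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ld}{\mathcal{L}^d}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title{A shorter path from Chow and Rashevskii to Sobolev}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short elementary proof of a theorem of Kryzhevich, Stepanov and Trevisan: if flow generating Sobolev vector fields of at most linear growth satisfy the Sobolev-H\"ormander condition, then their flows reach almost every point of $\R^d$ from any Borel set of positive measure.
\end{abstract}

\keywords{Chow-Rashevskii theorem, H\"ormander condition, Sobolev vector fields, regular Lagrangian flows}

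\maketitle

\section{Introduction}

By the theorem of Chow and Rashevskii~\cite{Chow,Rash}, any two points of a connected manifold can be joined by finitely many integral curves of given smooth vector fields, provided that these fields and their iterated Lie brackets span every tangent space. The usual proof moves in the direction of a bracket by means of a commutator of flows. This approach has been carried over to fields with continuous brackets~\cite{BBP} and, through set-valued brackets, to fields whose brackets are only locally bounded~\cite{RS,FGR}.

Sobolev fields call for another method. Under suitable bounds on growth and divergence they have regular Lagrangian flows~\cite{DL,Amb}, but these are defined only almost everywhere and need not be Sobolev maps~\cite{Jabin}. Even the meaning of a vanishing bracket is delicate~\cite{CT,RST}: for bounded $W^{1,p}_{loc}$ fields with bounded divergence it forces the flows to commute when $p\geq 2$, and may fail to do so when $p<2$, see~\cite{BT}.

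Kryzhevich, Stepanov and Trevisan~\cite[Theorem~3.4]{KST} nevertheless obtained an almost everywhere version of the theorem. They consider Sobolev fields of at most linear growth and locally bounded divergence which generate flows in a weak sense. Their Sobolev-H\"ormander condition, recalled in Definition~\ref{def_SH}, asks that $d$ iterated brackets form a Sobolev matrix with a Sobolev inverse, with suitable exponents. The conclusion is that the set $E$ reached from a set of positive measure has full measure. Their proof, the only one we know of, shows that $\mathbf{1}_E$ solves a stationary transport equation along each field, then along each bracket, and hence is constant. The first step rests on a second order Taylor expansion in time of the density transported by the flow. The second uses a calculus for weak solutions and a formula for the divergence of a Sobolev bracket.

Here we give a simpler proof of the same theorem. We keep the plan of~\cite{KST}, which leads from an invariant set through brackets to a vanishing gradient, and replace the arguments for these two steps. The main point is the inequality
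\begin{equation}\label{eq_key}
\left|\int\varphi\, X\cdot\nabla w\,dx\right|\leq C(X,\varphi)\int_{\operatorname{supp}\varphi}|w-\mathbf{1}_E|\,dx ,
\end{equation}
valid for every test function $\varphi$ and every smooth $w$, when $E$ is invariant under the flow of $X$ and both $X$ and $\Div X$ are locally bounded. It is obtained by following $\varphi(w-\mathbf{1}_E)$ along trajectories. The only estimate it needs is the standard one that in a short time $t$ the flow distorts volume locally by a factor $1+O(t)$, so the density is never differentiated. By~\eqref{eq_key} we may work throughout with mollifications of $\mathbf{1}_E$ in place of solutions of a transport equation. Brackets then take one integration by parts, and their divergence is never computed. Nothing is used beyond Liouville's formula for smooth flows and textbook facts on measures and Sobolev spaces.

\section{Notation and preliminaries}

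\subsection{Basic notation}
We write $a\wedge b:=\min\{a,b\}$, $B_R(x)$ for an open ball, $\Ld$ for Lebesgue measure and $T_\#\mu$ for the image of a measure $\mu$ under a map $T$. Integrals without a domain are over $\R^d$, and $\|\cdot\|_1$ is the norm of $L^1(\R^d)$.

\subsection{Spaces}
Scalar, vector and matrix valued Lebesgue and Sobolev spaces are denoted alike. The space $W^{1,p}_0(\Omega)$ is the closure in $W^{1,p}(\Omega)$ of the test functions $C_0^\infty(\Omega)$. The exponent conjugate to $p$ is $p'$. The Sobolev exponent $q^*$ is $qd/(d-q)$ for $q<d$, any number in $[1,\infty)$ for $q=d$, and $\infty$ for $q>d$. In all cases $W^{1,q}_{loc}\subset L^{q^*}_{loc}$.

\subsection{Vector fields and their Lie brackets}
A vector field $Z$ acts on functions by $Zw:=Z\cdot\nabla w$. Fix $X_1,\dots,X_k\in W^{1,1}_{loc}(\R^d;\R^d)$. Following~\cite[Definition~2.1]{KST}, we allow the bracket $[U,V]:=DV\,U-DU\,V$ to be formed when
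\begin{equation}\label{eq_adm}
U,\ \Div U\in W^{1,p}_{loc}\quad\text{and}\quad V,\ \Div V\in W^{1,p'}_{loc}\quad\text{for some } p\in(1,\infty).
\end{equation}
Let $\mathcal{V}_\infty$ consist of the $X_i$ and of all fields built from them by finitely many such operations, where $p$ may change from one operation to the next. The $X_i$ which occur in a chosen construction of a field in $\mathcal{V}_\infty$ are said to be \emph{involved} in it.

\subsection{Flows}

\begin{definition}\label{def_flow}
A locally integrable Borel vector field $V$ is flow generating if it admits Borel maps $e^{tV}\colon\R^d\to\R^d$, $t\in\R$, with the following properties.
\begin{itemize}
\item[(a)] For a.e.\ $x$ the curve $t\mapsto e^{tV}(x)$ is a locally absolutely continuous solution of $\dot\gamma=V(\gamma)$, $\gamma(0)=x$.
\item[(b)] For all $t,\tau\in\R$ one has $e^{tV}\circ e^{\tau V}=e^{(t+\tau)V}$ a.e., and $e^{tV}_\#\Ld\ll\Ld$.
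\item[(c)] For some compactly supported approximate identity $(\eta_\ell)$ the fields $V_\ell:=V*\eta_\ell$ are smooth and have classical flows, and for a.e.\ $t$ one has $e^{tV_\ell}_\#\Ld\rightharpoonup e^{tV}_\#\Ld$ against continuous functions with compact support.
\end{itemize}
\end{definition}

These are conditions (i)--(v) of~\cite[Definition~2.4]{KST}; we do not need the sixth one. By~(a), the map $(t,x)\mapsto e^{tV}(x)$ is jointly Borel once a null set of points $x$ is removed, so Fubini's theorem applies to it. In particular, by~(b), property~(a) does not depend on the representative of $V$.

\section{Setting and main result}

Fix a flow for each flow generating $X_i$, and let $\mathcal{G}$ be the family of all compositions
\[
T=e^{t_1X_{i_1}}\circ\dots\circ e^{t_mX_{i_m}},\qquad m\geq0,\quad t_1,\dots,t_m\in\R,
\]
of these flows. For a Borel set $B\subset\R^d$, let $E(B)$ be the essential union of the sets $T(B)$, $T\in\mathcal{G}$. This is the smallest measurable set containing each of them, all inclusions being understood up to null sets. The next definition and theorem are Definition~3.2 and Theorem~3.4 of~\cite{KST}.

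\begin{definition}\label{def_SH}
The fields $X_1,\dots,X_k$ satisfy the Sobolev-H\"ormander condition if there are $Y_1,\dots,Y_d\in\mathcal{V}_\infty$ and exponents $q\geq1$, $r>1$, $s>(q^*\wedge r)'$ with the following properties.
\begin{itemize}
\item[(i)] $Y_j\in W^{1,q}_{loc}$ and $\Div Y_j\in L^r_{loc}$ for all $j$, and the matrix $Y$ with rows $Y_j$ has an a.e.\ inverse $Y^{-1}\in W^{1,s}_{loc}$.
\item[(ii)] Each $X_i$ involved in some $Y_j$ is flow generating and has $\Div X_i\in W^{1,1}_{loc}\cap L^\infty_{loc}$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th_main}
Assume the Sobolev-H\"ormander condition, and let $|X_i(x)|\leq\alpha_i|x|+\beta_i$ a.e.\ for some constants $\alpha_i,\beta_i>0$, $i=1,\dots,k$. Then
\begin{itemize}
\item[(i)] $\Ld(\R^d\setminus E(B))=0$ whenever $B$ is a Borel set with $\Ld(B)>0$;
\item[(ii)] given $x,y\in\R^d$ and $\varepsilon>0$, there are $T\in\mathcal{G}$ and $x_\varepsilon\in B_\varepsilon(x)$ such that $T(x_\varepsilon)\in B_\varepsilon(y)$.
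\end{itemize}
\end{theorem}

\begin{remark}\label{rm_loc}
Both conclusions hold under the following weaker hypothesis, which is all that the proof uses.
\begin{itemize}
\item[(H)] Every point lies in an open ball $\Omega$ for which there are $p\in(1,\infty]$ and $Y_1,\dots,Y_d\in\mathcal{V}_\infty$ such that $Y_j,\Div Y_j\in L^p(\Omega)$ and $Y$ has an a.e.\ inverse in $W^{1,p'}(\Omega)$. Each $X_i$ involved in these fields is flow generating, with $X_i,\Div X_i\in L^\infty_{loc}(\R^d)$.
\end{itemize}
By the Sobolev embedding, the assumptions of Theorem~\ref{th_main} give~(H) on every ball with $p=q^*\wedge r$; note that $s>p'$ forces $p>1$. The localized assumptions of~\cite[Remark~3.5]{KST} give~(H) with $p=q$.
\end{remark}

\section{Proof of Theorem~\ref{th_main}}

\subsection{Basic idea of the proof}
We construct a set $E$ which is invariant under the flows, and mollify its characteristic function to get a sequence $u_n$. We then show that $Zu_n\to0$ in the sense of distributions, first for $Z=X_i$, next for brackets, and finally for the coordinate fields $Z=\partial_i$.

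\subsection{An invariant set}
By Definition~\ref{def_flow}(b), preimages of null sets under any $T\in\mathcal{G}$ are null, so relations valid a.e.\ may be composed with $T$ on the right. In particular $\bar T\circ T=\mathrm{id}$ a.e., where $\bar T\in\mathcal{G}$ is obtained from $T$ by reversing the order of the factors and the signs of the times. The first lemma is the usual exhaustion argument; compare~\cite[Lemma~4.1]{KST}.

\begin{lemma}\label{lm_inv}
For every Borel set $B$ there is a sequence $T_m\in\mathcal{G}$ such that the characteristic function $u$ of $E:=\bigcup_m T_m^{-1}(B)$ satisfies $u\geq\mathbf{1}_B$ a.e., and $u\circ T=u$ a.e.\ for each $T\in\mathcal{G}$.
\end{lemma}

\begin{proof}
Among the countable unions of sets $T^{-1}(B)$, $T\in\mathcal{G}$, let $E$ have the largest Gaussian measure; the union of a maximizing sequence will do. Every other such union is then contained in $E$ up to a null set. This applies to $B$ and to each $T^{-1}(E)$, so $\mathbf{1}_B\leq u$ and $u\circ T\leq u$ a.e.\ for each $T\in\mathcal{G}$. Hence $u=(u\circ\bar T)\circ T\leq u\circ T\leq u$ a.e.
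\end{proof}

Fix this $u$ and, by mollification, smooth functions $u_n$ with $0\leq u_n\leq1$ and $u_n\to u$ in $L^1_{loc}$. We call a locally integrable vector field $Z$ \emph{tangent} (to $E$) if
\[
\lim_{n\to\infty}\int\varphi\,Zu_n\,dx=0\qquad\text{for every }\varphi\in C_0^\infty(\R^d).
\]

\subsection{Tangency of the generating fields}

\begin{lemma}\label{lm_flow}
If $X\in\{X_1,\dots,X_k\}$ is flow generating and $X,\Div X\in L^\infty_{loc}$, then $X$ is tangent.
\end{lemma}

\begin{proof}
Fix $\varphi\in C_0^\infty(B_R(0))$ and $n$, and set
\[
f:=\varphi\,(u_n-u),\qquad g:=\varphi\,Xu_n+(u_n-u)\,X\varphi .
\]
Both functions are integrable and vanish outside $B_R(0)$. Let $t>0$. By invariance and Fubini's theorem, for a.e.\ $x$ the equality $u(e^{\tau X}x)=u(x)$ holds for $\tau=t$ and for a.e.\ $\tau$. So for a.e.\ $x$ the absolutely continuous function
\[
[0,t]\ni\tau\mapsto\varphi(e^{\tau X}x)\bigl(u_n(e^{\tau X}x)-u(x)\bigr)
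\]
goes from $f(x)$ to $f(e^{tX}x)$ and has derivative $g(e^{\tau X}x)$ for a.e.\ $\tau$. That is,
\begin{equation}\label{eq_ftc}
f\circ e^{tX}-f=\int_0^t g\circ e^{\tau X}\,d\tau\qquad\text{a.e.}
\end{equation}
By Liouville's formula (Lemma~\ref{lm_vol}) there is $C=C(X,R)$ such that for a.e.\ small $\tau>0$
\[
\left|\int h\circ e^{\tau X}\,dx-\int h\,dx\right|\leq C\tau\|h\|_1,\qquad h\in\{f,g,|g|\}.
\]
The case $h=|g|$ allows us to integrate~\eqref{eq_ftc} in $x$ and exchange the integrals. The cases $h=f$ and $h=g$ then give, for a.e.\ small $t>0$,
\[
t\left|\int g\,dx\right|\leq Ct\|f\|_1+Ct^2\|g\|_1 .
\]
Dividing by $t$ and letting $t\to0$, we find $|\int g\,dx|\leq C\|f\|_1$. Therefore
\[
\left|\int\varphi\,Xu_n\,dx\right|\leq\int\bigl(C|\varphi|+|X\varphi|\bigr)\,|u_n-u|\,dx ,
\]
which gives~\eqref{eq_key} for $w=u_n$. The right-hand side tends to zero as $n\to\infty$.
\end{proof}

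\subsection{Properties of tangent fields}
The next two lemmas do the work of Lemmas 4.5--4.7, 4.9 and~A.6 of~\cite{KST}. The idea of testing against Sobolev functions, and its use on the entries of $Y^{-1}$ below, come from that paper.

\subsubsection{Sobolev test functions}

\begin{lemma}\label{lm_test}
Let $Z$ be tangent, with $Z,\Div Z\in L^p(\Omega)$ for a ball $\Omega$ and some $p\in(1,\infty]$. Then $\int_\Omega\psi\,Zu_n\,dx\to0$ for every $\psi\in W^{1,p'}_0(\Omega)$.
\end{lemma}

\begin{proof}
The functionals $\psi\mapsto\int_\Omega\psi\,Zu_n\,dx$ are continuous on $W^{1,p'}_0(\Omega)$ and tend to zero on the dense subspace $C_0^\infty(\Omega)$. It suffices to bound their norms uniformly in $n$. Since $|u_n|\leq1$, on that subspace we have
\[
\left|\int_\Omega\psi\,Zu_n\,dx\right|=\left|\int_\Omega u_n\,(Z\psi+\psi\Div Z)\,dx\right|\leq C(Z,\Omega)\|\psi\|_{W^{1,p'}(\Omega)}.\qedhere
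\]
\end{proof}

\subsubsection{Lie brackets}

\begin{lemma}\label{lm_bracket}
If $U$ and $V$ are tangent and satisfy~\eqref{eq_adm}, then $[U,V]$ is tangent.
\end{lemma}

\begin{proof}
Since $u_n$ is smooth, $Uu_n\in W^{1,p}_{loc}$, $Vu_n\in W^{1,p'}_{loc}$, and the product rule gives $[U,V]u_n=U(Vu_n)-V(Uu_n)$ a.e. For a ball $\Omega$ and $\varphi\in C_0^\infty(\Omega)$, integration by parts yields
\[
\int\varphi\,[U,V]u_n\,dx=\int\Div(\varphi V)\,Uu_n\,dx-\int\Div(\varphi U)\,Vu_n\,dx .
\]
By~\eqref{eq_adm}, $\Div(\varphi V)=V\varphi+\varphi\Div V\in W^{1,p'}_0(\Omega)$, and likewise $\Div(\varphi U)\in W^{1,p}_0(\Omega)$. Both integrals on the right thus tend to zero by Lemma~\ref{lm_test}.
\end{proof}

\subsection{Proof of Theorem~\ref{th_main} and Remark~\ref{rm_loc}}

\begin{proof}
Assume~(H), let $\Ld(B)>0$, and let $E$, $u$, $u_n$ be as above. Take $\Omega$, $p$ and $Y_1,\dots,Y_d$ as in~(H). Each $Y_j$ is tangent, by Lemma~\ref{lm_flow} and repeated use of Lemma~\ref{lm_bracket}. For $\varphi\in C_0^\infty(\Omega)$ the functions $\varphi\,(Y^{-1})_{ij}$ belong to $W^{1,p'}_0(\Omega)$, so Lemma~\ref{lm_test} gives
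\[
-\int u\,\partial_i\varphi\,dx=\lim_n\int\varphi\,\partial_iu_n\,dx=\lim_n\sum_{j=1}^d\int_\Omega\varphi\,(Y^{-1})_{ij}\,Y_ju_n\,dx=0
\]
for $i=1,\dots,d$. The balls $\Omega$ cover $\R^d$, so $\nabla u=0$ in the sense of distributions and $u$ is a.e.\ constant. As $u\geq\mathbf{1}_B$, the set $E=\bigcup_mT_m^{-1}(B)$ has full measure.

Thus for a.e.\ $z$ there is an $m$ with $T_m(z)\in B$ and $z=\bar T_m(T_m(z))\in\bar T_m(B)$. The countably many sets $\bar T_m(B)$ therefore cover almost all of $\R^d$, which proves~(i). For~(ii), take $B=B_\varepsilon(y)$. Some $T_m^{-1}(B)$ meets $B_\varepsilon(x)$ in a set of positive measure, and any point of this set serves as $x_\varepsilon$.
\end{proof}

\appendix

\section{An auxiliary lemma}

The volume bound used in Lemma~\ref{lm_flow} is standard in the theory of DiPerna and Lions~\cite{DL}. We check it for the flows of Definition~\ref{def_flow}.

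\begin{lemma}\label{lm_vol}
Let $V$ be flow generating with $V,\Div V\in L^\infty_{loc}$, and let $R>0$. There is $M>0$ such that, for a.e.\ $t\in(0,1/M)$, every integrable Borel function $h$ vanishing outside $B_R(0)$ satisfies
\[
\left|\int h\circ e^{tV}\,dx-\int h\,dx\right|\leq 2Mt\,\|h\|_1 .
\]
\end{lemma}

\begin{proof}
Let $V_\ell$ be as in Definition~\ref{def_flow}(c). Since $V_\ell=V*\eta_\ell$ and $\Div V_\ell=(\Div V)*\eta_\ell$, a single constant $M>0$ bounds all $|V_\ell|$ and $|\Div V_\ell|$ on $B_{R+1}(0)$. A trajectory of $-V_\ell$ starting at $y\in B_R(0)$ cannot leave $B_{R+1}(0)$ before time $1/M$. So for $0<t<1/M$, by Liouville's formula, the density of $e^{tV_\ell}_\#\Ld$ at $y$ is
\[
\det De^{-tV_\ell}(y)=\exp\left(-\int_0^t\Div V_\ell(e^{-\tau V_\ell}y)\,d\tau\right)\in[e^{-Mt},e^{Mt}].
\]
Testing with nonnegative continuous functions compactly supported in $B_R(0)$, we see that these bounds pass to the weak limit. Thus, for a.e.\ such $t$, the density of $e^{tV}_\#\Ld$ on $B_R(0)$ differs from $1$ by at most $e^{Mt}-1\leq2Mt$, and the claim follows.
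\end{proof}

\begin{thebibliography}{99}

\bibitem{Amb}
L.~Ambrosio, \emph{Transport equation and Cauchy problem for BV vector fields}, Invent. Math. \textbf{158} (2004), 227--260.

\bibitem{BT}
S.~Bianchini and L.~Talamini, \emph{Rough vector fields with vanishing Lie brackets}, arXiv:2611.24175 (2026).

\bibitem{BBP}
M.~Bramanti, L.~Brandolini and M.~Pedroni, \emph{Basic properties of nonsmooth H\"ormander's vector fields and Poincar\'e's inequality}, Forum Math. \textbf{25} (2013), 703--769.

\bibitem{Chow}
W.-L.~Chow, \emph{\"Uber Systeme von linearen partiellen Differentialgleichungen erster Ordnung}, Math. Ann. \textbf{117} (1939), 98--105.

\bibitem{CT}
M.~Colombo and R.~Tione, \emph{On the commutativity of flows of rough vector fields}, J. Math. Pures Appl. (9) \textbf{159} (2022), 294--312.

\bibitem{DL}
R.~J.~DiPerna and P.-L.~Lions, \emph{Ordinary differential equations, transport theory and Sobolev spaces}, Invent. Math. \textbf{98} (1989), 511--547.

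\bibitem{FGR}
E.~Feleqi, R.~Gupta and F.~Rampazzo, \emph{An $L^\infty$ Rashevskii-Chow theorem}, arXiv:2509.07572 (2025).

\bibitem{Jabin}
P.-E.~Jabin, \emph{Critical non-Sobolev regularity for continuity equations with rough velocity fields}, J. Differential Equations \textbf{260} (2016), 4739--4757.

\bibitem{KST}
S.~Kryzhevich, E.~Stepanov and D.~Trevisan, \emph{Chow and Rashevskii meet Sobolev}, arXiv:2509.11400 (2025).

\bibitem{RS}
F.~Rampazzo and H.~J.~Sussmann, \emph{Set-valued differentials and a nonsmooth version of Chow's theorem}, Proceedings of the 40th IEEE Conference on Decision and Control, Orlando, FL, 2001.

\bibitem{Rash}
P.~K.~Rashevskii, \emph{On joining any two points of a completely nonholonomic space by an admissible line} (Russian), Uch. Zap. Ped. Inst. im. Libknekhta, Ser. Fiz.-Mat. \textbf{2} (1938), 83--94.

\bibitem{RST}
C.~Rigoni, E.~Stepanov and D.~Trevisan, \emph{Lie brackets of nonsmooth vector fields and commutation of their flows}, J. Lond. Math. Soc. (2) \textbf{106} (2022), 1232--1256.

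\end{thebibliography}

\end{document}
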